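# The Worst-Case Separation Probability of Complex FastICA with Bounded Huber Thresholds and Impulsive Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chao and Douglas proposed the Huber M-estimator cost for complex FastICA, supported it with a local stability condition, and advised randomizing its threshold. We show how little these two safeguards guarantee for impulsive signals. We construct circular sources that meet the stability condition at every threshold. Yet for any bounded range of thresholds, if the sources are impulsive enough, the single-unit algorithm with exact expectations converges from nearly every start to an equal-power mixture of all $m$ sources. This holds for every fixed, random or adaptive choice of thresholds in the range. We also prove a matching guarantee. Over circular sources with bounded densities, a fixed stability margin and fourth moments at most $\kappa$, where $\kappa\ge Cm$, the worst-case probability of separation from a random start lies between $(cm/\kappa)^{m-1}$ and $(Cm/\kappa)^{m-1}$. The constants depend on the range of the thresholds but not on how they are chosen. The same bounds hold for the square-root and logarithmic costs.

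## 1 Introduction

Consider the complex-valued blind source separation task with measurements

$$\mathbf x(k)=\mathbf A\mathbf s(k),\tag{1}$$

where $\mathbf A$ is an invertible $(m\times m)$ matrix and $m\ge2$. The sources $s_i(k)$ are independent, have unit power, and have circularly-symmetric densities. The FastICA algorithm of Bingham and Hyvärinen [1] whitens the measurements and extracts a source by a fixed-point iteration built from a cost function $G$.

Chao and Douglas [2] took $G$ to be the Huber cost with threshold $\theta$. They gave a local stability condition with two factors and showed that, for a non-Rayleigh amplitude, each factor is non-zero for some $\theta$. For five standard distributions they found that the condition holds at all thresholds below the peak amplitude, and they recommended drawing $\theta$ at random during adaptation. They did not claim a general guarantee. The best local statement one could hope for is that a source is stable at *every* threshold. What would that imply about separation?

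For the kurtosis cost, almost every start leads to a source when the kurtoses are non-zero [3,4]. Belkin, Rademacher and Voss [5] extended this to orthogonally decomposable contrasts with a convexity property. For robust costs, spurious solutions were reported in [6]. The closest work is that of Wei [7], who found attracting spurious fixed points of real-valued FastICA for certain bimodal sources and noted that a spurious solution can be a global extremum of the contrast. Other known failures come from the entropy approximation [8], from a vanishing stability factor [9], or from too few samples [10]. These results treat a fixed cost, and they do not determine how small the probability of reaching a locally-stable source can be when data are unlimited.

In this paper, we find that probability, up to a constant factor per source, when the fourth moments may exceed a constant multiple of $m$. It can be exponentially small in $m$ although every threshold is stable, and no way of choosing thresholds from a bounded range improves its order. The worst case is attained by impulsive signals, for which robust costs are usually preferred, and the model (1) holds exactly. All proofs are in the Appendix.

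## 2 Complex Circular FastICA Algorithm with Robust Costs

Let $\mathbf v=\mathbf P\mathbf x$ be the whitened mixtures, let $g=G'$, and let $n$ denote a unit-power circular Gaussian variable. For a unit vector $\mathbf w$ and $y=\mathbf w^T\mathbf v$, one single-unit step is

$$\widetilde{\mathbf w}=E\{y\,g(|y|^2)\mathbf v^*\}-E\{\Lambda(y)\}\mathbf w,\qquad \Lambda(y)=g(|y|^2)+|y|^2g'(|y|^2),\tag{2}$$

followed by normalization. The first column of the QR-based multi-unit algorithm in [2] obeys the same recursion. Expectations are exact except in Corollary 1. The underlying criterion is

$$\big(E\{G(|y|^2)\}-E\{G(|n|^2)\}\big)^2,\tag{3}$$

and the stability condition of [2] for a source $s$ is

$$\mu(s)\,\big[E\{G(|s|^2)\}-E\{G(|n|^2)\}\big]<0,\qquad \mu(s)=E\{\Lambda(s)-|s|^2g(|s|^2)\}.\tag{4}$$

For $L\ge1$, we call a cost **$L$-robust** if $ug(u)=\int_0^u\Lambda(\sqrt t)\,dt$, where $\Lambda(r)$ is bounded, non-negative and non-increasing in the amplitude $r$, and if $G$ can be scaled so that

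$$E\{\Lambda(n/\sqrt2)\}=1,\qquad \Lambda(r)\le L/r\quad(r>0).\tag{5}$$

Scaling does not affect the algorithm, and we always use the scaling (5). We call $|\mu(s)|$ the stability margin.

The Huber cost is $G(u)=u/2$ for $u<\theta^2$ and $G(u)=\theta\sqrt u-\theta^2/2$ otherwise. Before scaling, it has

$$\Lambda(r)=\begin{cases}1/2&r<\theta\\ \theta/(4r)&r\ge\theta.\end{cases}\tag{6}$$

Here $\Lambda(r)\le\theta/(2r)$ and $E\{\Lambda(n/\sqrt2)\}\ge(1-e^{-2})\min(1,\theta)/4$. Hence *the Huber cost is $L$-robust with $L=3\max(1,\theta)$.* The costs $\sqrt{a+u}$ and $\log(a+u)$ of [1] have $\Lambda=(2a+r^2)/(4(a+r^2)^{3/2})$ and $\Lambda=a/(a+r^2)^2$. They are $L$-robust with $L$ depending on $a>0$.

A **schedule** is any sequence of costs, one per step. Statements that hold for all schedules cover random rules and adaptive rules, even those that know the source distributions.

Write $y=\sum_ic_is_i$, and let $p_i=|c_i|^2$ be the share of the output power due to source $i$. A run **separates** if $\max_ip_i\to1$. For a source $s$, let $s^\circ$ have the density $\Pr(|s|>|z|)/\pi$ on the complex plane. This is the circular form of the zero-bias transform of Goldstein and Reinert [11]. Let $y^{[i]}$ be $y$ with $s_i$ replaced by an independent $s_i^\circ$.

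**Lemma 1:** *For an $L$-robust cost, one step of (2) gives*

$$p_i^+=\frac{p_i\mu_i^2}{\sum_jp_j\mu_j^2},\qquad \mu_i=E\{\Lambda(y)\}-E\{\Lambda(y^{[i]})\}.\tag{7}$$

*Moreover, $\mu(s)=E\{\Lambda(s)\}-E\{\Lambda(s^\circ)\}$, and $\partial E\{G(|y|^2)\}/\partial p_i=E\{\Lambda(y^{[i]})\}$ for $p_i>0$.*

A **random start** is a vector $\mathbf w$ that is uniform on the unit sphere. Then $\mathbf p$ is uniform on the simplex, and any $m-1$ of its entries have joint density $(m-1)!$. Thus

$$\Pr(\text{the second largest }p_i\text{ is below }z)=m!\,z^{m-1},\qquad 0\le z\le1/m.\tag{8}$$

## 3 An Impulsive Source That Is Locally Stable at Every Threshold

For $\kappa\ge25$, define

$$s=\frac{U}{\sqrt{10}}+\Big(\frac12+\kappa B\Big)^{1/2}n.\tag{9}$$

Here $U$ is uniform on the disc of radius $\sqrt2$, $B$ is Poisson with mean $2/(5\kappa)$, and $U,B,n$ are independent. This is a uniform symbol in Middleton's Class A noise [12]. The symbol, the Gaussian background and the impulses carry the powers $1/10$, $1/2$ and $2/5$. The density of $s$ is at most $2/\pi$, and

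$$E\{|s|^4\}=\tfrac45\kappa+2-\tfrac1{150}\le\kappa .$$

**Theorem 1:** *The source (9) satisfies (4) for every $L$-robust cost and every $L$. In particular, it satisfies (4) for the Huber cost at every $\theta>0$.*

## 4 On the Global Behavior of the Algorithm

In this section, all $m$ sources have the distribution (9). With the kurtosis cost, the update is $p_i^+\propto p_i^3$, and almost every start separates. Robust costs behave very differently. Put

$$C_L=10^{15}L^2e^{24L^2}.$$

**Theorem 2:** *Let $\kappa\ge C_Lm$. The following hold for every schedule of $L$-robust costs.*

*(a) If the second largest $p_i$ is initially at least $C_L/\kappa$, then $\max_ip_i\le2/3$ at all sufficiently late steps. A random start therefore separates with probability at most $m!\,(C_L/\kappa)^{m-1}$.*

*(b) If initially $\min_ip_i/\max_ip_i\ge C_Lm^3/\kappa$, then $\mathbf p$ converges geometrically to $(1/m,\dots,1/m)$. A random start meets this condition with probability at least $1-C_Lm^5/\kappa$.*

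*(c) For each $L$-robust cost, the criterion (3) is strictly larger at $(1/m,\dots,1/m)$ than at a source.*

The limit in (b) is the least separated output possible. By (a), if $\kappa=2C_Lm$, at least $2^{m-2}$ random starts are needed for an even chance of one success. By (c), the criterion would still rank that success below the equal-power mixture. The choice $L=3$ covers the randomization over $0.5\le\theta\le1$ used in [2]. For large $\kappa/m$, the theorem allows thresholds up to a constant multiple of $\sqrt{\log(\kappa/m)}$.

The reason for this behavior is as follows. Whitening counts the power of the impulses in full, whereas a robust cost nearly ignores them. This gives every $\mu_i$ almost the same positive term, unless $p_i$ is so small, of order $1/\kappa$, that the impulses of source $i$ no longer stand out. The common term fixes the signs in (4), but it favors no source over another. The direction of motion is left to the sub-Gaussian symbols, whose contribution to $\mu_i$ is negative and grows with $p_i$. Each step therefore weakens the strongest source. The next lemma makes this precise.

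**Lemma 2:** *Let $\beta=e^{-8L^2}/2000$. For an $L$-robust cost, $\mu_i=M\lambda_i$, where $M=\frac25E\{\Lambda(y)\}\in[\frac2{5e},\frac25]$ and*

$$|\lambda_i|\le1,\qquad \lambda_i\ge\frac{19}{20}-\frac{5L}{\sqrt{\kappa p_i}}.\tag{10}$$

*If $p_i\ge p_j>0$, then*

$$\Big(2\beta-\frac{10L}{p_i\sqrt{\kappa p_j}}\Big)(p_i-p_j)\le\lambda_j-\lambda_i\le\frac{p_i-p_j}{20}.\tag{11}$$

When the thresholds are unrestricted, we prove a delay rather than a permanent failure.

**Theorem 3:** *Use the Huber cost with arbitrary thresholds $\theta_t>0$, and let $\max_ip_i\le2/3$ initially. Then $\max_ip_i<0.7$ for as long as*

$$\sum_t\max(1,\theta_t)\le\frac1{3000}\sqrt{\kappa/m}.$$

A random start meets this hypothesis with probability $1-m3^{1-m}$. The failure also persists for long finite records.

**Corollary 1:** *Fix $0<\theta_{\min}\le\theta_{\max}$, $m$, and $\kappa\ge C_Lm$ with $L=3\max(1,\theta_{\max})$. Compute the whitening and the averages in (2) from $N$ independent snapshots, and set $p_i=|c_i|^2/\|\mathbf c\|^2$. With probability tending to one as $N\to\infty$, the first assertion of Theorem 2(a) holds simultaneously for all its starts and all Huber schedules in $[\theta_{\min},\theta_{\max}]$.*

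## 5 A Matching Guarantee

We now show that, apart from constants, no sources with bounded densities and a stability margin are worse than (9). The sources need not be identically distributed.

**Theorem 4:** *For $L,D\ge1$ and $\delta>0$, there is a $c=c(L,D,\delta)\in(0,1/2]$ with the following property. Suppose the sources have densities at most $D$ and fourth moments at most $\kappa$, where $\kappa\ge m$. Suppose each cost in the schedule is $L$-robust and has $|\mu(s_i)|\ge\delta$. If initially $p_j\le cp_i/\kappa$ for all $j\ne i$, then $p_i\to1$.*

Let $\mathcal G$ be any non-empty set of $L$-robust costs, such as the Huber costs with thresholds in a bounded range. Let $\mathcal S(m,\kappa)$ consist of all $m$-tuples of sources that have densities at most $1$ and fourth moments at most $\kappa$, and that satisfy (4) with margin at least $1/8$ for every cost in $\mathcal G$.

**Theorem 5:** *There is a $c_L>0$ such that, for all $m\ge2$, all $\kappa\ge C_Lm$, and every rule for choosing costs from $\mathcal G$,*

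$$\Big(\frac{c_Lm}{\kappa}\Big)^{m-1}\le\inf_{\mathcal S(m,\kappa)}\Pr(\text{a random start separates})\le\Big(\frac{C_Lm}{\kappa}\Big)^{m-1}.\tag{12}$$

In the worst case, then, the best adaptive rule can improve on a fixed threshold only through the constant in (12).

## 6 Conclusions

Local stability of the Huber cost at every threshold does not make separation likely, even when the threshold is randomized or tuned within a bounded range. For circular sources with bounded densities, a fixed margin and fourth moments up to $\kappa\ge C_Lm$, the worst-case probability of separation is given by (12).

Our constants are very large and have not been optimized. The results concern the strongly impulsive regime and do not conflict with the simulations in [2]. We have not determined the worst-case probability for $\kappa<C_Lm$ or for unbounded thresholds.

## References

1. Bingham, E., Hyvärinen, A.: A fast fixed-point algorithm for independent component analysis of complex valued signals. Int. J. Neural Systems 10(1), 1–8 (2000)
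2. Chao, J.-C., Douglas, S.C.: A robust complex FastICA algorithm using the Huber M-estimator cost function. In: ICA 2007, LNCS 4666, pp. 152–160 (2007)
3. Douglas, S.C.: On the convergence behavior of the FastICA algorithm. In: Proc. ICA 2003 (2003)
4. Ristaniemi, T., Joutsensalo, J.: Advanced ICA-based receivers for block fading DS-CDMA channels. Signal Processing 82, 417–431 (2002)
5. Belkin, M., Rademacher, L., Voss, J.: Eigenvectors of orthogonally decomposable functions. arXiv:1411.1420
6. Tichavský, P., Koldovský, Z., Oja, E.: Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis. IEEE Trans. Signal Processing 54(4), 1189–1203 (2006)
7. Wei, T.: A study of the fixed points and spurious solutions of the FastICA algorithm. arXiv:1408.6693 (2014)
8. Issoglio, E., Smith, P., Voss, J.: On the estimation of entropy in the FastICA algorithm. J. Multivariate Analysis 181, 104689 (2021)
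9. Jha, A., Besserve, M., Buchholz, S.: Linear independent component analysis via optimal transport. arXiv:2607.14081 (2026)
10. Ricci, F., Bardone, L., Goldt, S.: Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions. arXiv:2503.23896 (2025)
11. Goldstein, L., Reinert, G.: Stein's method and the zero bias transformation with application to simple random sampling. Ann. Appl. Probab. 7, 935–952 (1997)
12. Middleton, D.: Statistical-physical models of electromagnetic interference. IEEE Trans. Electromagn. Compat. 19, 106–127 (1977)
13. Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6, 170–176 (1955)
14. Baernstein, A., Culverhouse, R.C.: Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions. Studia Math. 152, 231–248 (2002)
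15. Klefsjö, B.: The HNBUE and HNWUE classes of life distributions. Naval Res. Logist. Quart. 29, 331–344 (1982)
16. Newey, W.K., McFadden, D.: Large sample estimation and hypothesis testing. In: Handbook of Econometrics, vol. 4, pp. 2111–2245 (1994)

## 7 Appendix

All variables to which $\Lambda$ is applied have densities, so we may take $\Lambda$ to be right-continuous. Then, for a finite positive measure $\nu$ on $(0,\infty)$,

$$\Lambda(z)=\int\mathbf 1\{|z|<\rho\}\,\nu(d\rho).\tag{13}$$

We use Anderson's inequality [13] in the following form: among discs of a given radius, the centered one has the largest probability under a centered circular Gaussian law. The symbol $n'$ denotes a copy of $n$ independent of everything else.

**Proof of Lemma 1:** For a Lipschitz function $F$, Green's formula shows that the mean of $z^*F(z)$ on the circle $|z|=r$ equals $\pi^{-1}\int_{|z|<r}\partial F/\partial z$, the integral being with respect to area. Averaging over $r=|s|$ gives

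$$E\{s^*F(s)\}=E\{(\partial F/\partial z)(s^\circ)\}.\tag{14}$$

The function $zg(|z|^2)$ is Lipschitz, and its $z$-derivative is $\Lambda(z)$. Conditioning on the other sources, we obtain

$$E\{s_i^*\,y\,g(|y|^2)\}=c_iE\{\Lambda(y^{[i]})\}.\tag{15}$$

Since $\mathbf c=(\mathbf{PA})^T\mathbf w$ and $\mathbf{PA}$ is unitary, (2) becomes $\widetilde c_i=-\mu_ic_i$, which gives (7). Taking $y=s_i$ in (15) gives the formula for $\mu(s)$. By circularity we may take $c_i=\sqrt{p_i}$. The derivative of $E\{G(|y|^2)\}$ in $p_i$ is then the real part of (15) divided by $\sqrt{p_i}$. ∎

Call a variable *bell-shaped* if its law is a mixture of uniform laws on centered discs, with radius zero allowed. Equivalently, it has a radially non-increasing density apart from an atom at zero. The class is closed under scaling and mixing. It is also closed under independent sums, because the overlap of two discs decreases with the distance between their centers.

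**Lemma 3:** *Let $W=n/\sqrt2+Z$, where $Z$ is bell-shaped, independent of $n$, and has $E\{|Z|^2\}\le1/2$. For an $L$-robust cost, let $h_W(\tau)=E\{\Lambda(W+\sqrt\tau\,n')\}$. Then*

$$e^{-1}\le h_W(0)\le1,\qquad h_W(\tau)\le L\sqrt{\pi/\tau},\tag{16}$$

$$0\le-h_W'(\tau)\le\frac{h_W(\tau)}{\tau+1/2},\qquad -h_W'(0)\ge e^{-2-8L^2}.\tag{17}$$

**Proof:** The upper bounds in (16) follow from Anderson's inequality, (13), (5) and $E\{1/|n|\}=\sqrt\pi$. Let $\gamma_a(z)=e^{-|z|^2/a}/(\pi a)$ and $\gamma=\gamma_{1/2}$. Let $f_\tau$ be the density of $W+\sqrt\tau\,n'$. By Jensen's inequality,

$$f_0(z)=\gamma(z)\,E\{e^{4\operatorname{Re}(z^*Z)-2|Z|^2}\}\ge\gamma(z)/e,\tag{18}$$

which completes (16).

We have $\partial_a\gamma_a=\frac14\Delta\gamma_a\ge-\gamma_a/a$. The inequality gives the upper bound in (17). The equality and the divergence theorem give

$$-h_W'(\tau)=-\frac\pi2\int\rho f_\tau'(\rho)\,\nu(d\rho),\tag{19}$$

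where $f_\tau'$ is the radial derivative. This is non-negative because $W+\sqrt\tau\,n'$ is bell-shaped.

If $Z$ is uniform on a disc of radius $b$, the divergence theorem also gives

$$-f_0'(\rho)=\frac{\gamma(\rho)e^{-2b^2}}{\pi b}\int_0^{2\pi}\sinh(4\rho b\cos\alpha)\cos\alpha\,d\alpha\ge4\rho\gamma(\rho)e^{-2b^2}.$$

The final bound holds for $b=0$ as well. In general $b$ is random with $E\{b^2\}=2E\{|Z|^2\}\le1$, so Jensen's inequality yields $-f_0'(\rho)\ge4e^{-2}\rho\gamma(\rho)$. By (19),

$$-h_W'(0)\ge4e^{-2-8L^2}\int_{\rho\le2L}\rho^2\,\nu(d\rho).$$

Finally, (5) gives $1=\int(1-e^{-2\rho^2})\,\nu(d\rho)\le2\int_{\rho\le2L}\rho^2\,\nu(d\rho)+\Lambda(2L)$ and $\Lambda(2L)\le1/2$. The integral over $\rho\le2L$ is therefore at least $1/4$. ∎

**Proof of Lemma 2:** Write the characteristic function of a circular variable $X$ as $\varphi_X(q)=E\{\cos\operatorname{Re}(\xi^*X)\}$, where $q=|\xi|^2/4$. Taking $F(z)=\sin\operatorname{Re}(\xi^*z)$ in (14) shows that $\varphi_{s^\circ}=-\varphi_s'$. For the source (9),

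$$\varphi_s(q)=\varphi_U(q/10)\exp\Big(-\frac q2+\frac{2}{5\kappa}(e^{-\kappa q}-1)\Big).$$

Differentiating, we find that the law of $s^\circ$ is the mixture

$$s^\circ\sim\begin{cases}s\text{ with }U\text{ replaced by }U^\circ&\text{with probability }1/10\\ s&\text{with probability }1/2\\ s+\sqrt\kappa\,n'&\text{with probability }2/5.\end{cases}\tag{20}$$

Lemma 3 applies to $y$. Put $h=h_y$, so that $M=\frac25h(0)$ lies in the stated interval. Let $y^{(i)}$ be $y$ with $U_i$ replaced by $U_i^\circ$, and let $k_i=E\{\Lambda(y^{(i)})\}-E\{\Lambda(y)\}$. By (7) and (20),

$$\lambda_i=1-\frac{h(\kappa p_i)}{h(0)}-\frac{k_i}{10M}.\tag{21}$$

*The impulse term.* By (16) and (17), $h(\kappa p_i)/h(0)$ lies in $[0,1]$ and is at most $5L/\sqrt{\kappa p_i}$. Also $-h'(\tau)/h(0)\le5L\tau^{-3/2}$. For $p_i\ge p_j>0$, integration gives

$$0\le\frac{h(\kappa p_j)-h(\kappa p_i)}{h(0)}\le\frac{10L}{\sqrt\kappa}\big(p_j^{-1/2}-p_i^{-1/2}\big)\le\frac{10L\,(p_i-p_j)}{p_i\sqrt{\kappa p_j}}.\tag{22}$$

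*The symbol term.* Related comparisons of weighted sums appear in [14]. We need two-sided bounds, and we obtain them from a form of Lommel's classical Bessel integral. Let $\varphi=\varphi_U$ and $\chi=\varphi_{U^\circ}=-\varphi'$. The series $\varphi(q)=\sum_{l\ge0}(-2q)^l/(l!(l+1)!)$ shows that $(q^2\chi)'=2q\varphi$. Hence the $t$-derivative of $t^2[\chi(ta)\varphi(tb)-\varphi(ta)\chi(tb)]$ is $(a-b)t^2\chi(ta)\chi(tb)$, and

$$\chi(a)\varphi(b)-\varphi(a)\chi(b)=(a-b)\int_0^1t^2\chi(ta)\chi(tb)\,dt.\tag{23}$$

Let $T$ be independent of everything else, with density $3t^2$ on $[0,1]$. For $i\neq j$, let $W$ be $y$ with $U_i,U_j$ replaced by $\sqrt T\,U_i^\circ,\sqrt T\,U_j^\circ$. Since $U^\circ$ is bell-shaped and has power $2/3$, Lemma 3 applies to $W$. Taking $a=p_iq/10$ and $b=p_jq/10$ in (23) gives

$$\varphi_{y^{(i)}}(q)-\varphi_{y^{(j)}}(q)=\frac{p_i-p_j}{30}\,q\,\varphi_W(q).$$

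Now $q\varphi_W$ is minus the $\tau$-derivative at zero of $e^{-\tau q}\varphi_W$, the characteristic function of $W+\sqrt\tau\,n'$. Inverting the transforms and integrating against $\Lambda$, we obtain

$$k_i-k_j=-\frac{p_i-p_j}{30}\,h_W'(0).$$

By Lemma 3, $e^{-2-8L^2}\le-h_W'(0)\le2$. Thus, for $p_i\ge p_j$,

$$2\beta(p_i-p_j)\le\frac{k_i-k_j}{10M}\le\frac{p_i-p_j}{20}.\tag{24}$$

The same argument with $b=0$, replacing only $U_i$, gives $0\le k_i/(10M)\le p_i/20$. Substituting these bounds into (21) proves (10) and (11). ∎

**Proof of Theorem 1:** We first show that

$$d(\rho)=\Pr(|s|<\rho)-\Pr(|s^\circ|<\rho)>0\qquad\text{for all }\rho>0.\tag{25}$$

For $\rho\le2$, put $A=1-e^{-2\rho^2}$, so that $\rho^2\le5A$. By (18), $\Pr(|s|<\rho)\ge A/e$. By Anderson's inequality, the first and third variables in (20) fall in the disc of radius $\rho$ with probabilities at most $A$ and $\rho^2/\kappa$. Since $\kappa\ge25$,

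$$d(\rho)\ge A\Big(\frac1{2e}-\frac1{10}-\frac2\kappa\Big)>0.$$

For $\rho>2$, put $Q=\Pr(|s+\sqrt\kappa\,n'|\ge\rho)\ge e^{-\rho^2/\kappa}$. Adding $\sqrt\kappa\,n'$ amounts to increasing $B$ by one, and $\Pr(B=l+1)\le\frac2{5\kappa}\Pr(B=l)$. Treating $B=0$ separately gives

$$\Pr(|s|\ge\rho)\le e^{-2(\rho-1/\sqrt5)^2}+\frac{2Q}{5\kappa}\le e^{-\rho^2}+\frac{2Q}{5\kappa}\le\frac Q{10}.$$

By (20), $d(\rho)\ge\frac25Q-\frac12\Pr(|s|\ge\rho)>0$. This proves (25), and so $\mu(s)=\int d(\rho)\,\nu(d\rho)>0$.

For the second factor in (4), we use a standard argument from reliability theory [15]. The variable $|s^\circ|^2$ has density $\Pr(|s|^2>u)$. By (25), its tail $R(u)=\Pr(|s^\circ|^2>u)$ satisfies $-R'<R$ on $(0,\infty)$. Hence $R(u)>e^{-u}=\Pr(|n|^2>u)$ for all $u>0$. The function $g$ is a running average of $\Lambda(\sqrt{\cdot}\,)$, so it is non-increasing and non-constant. Therefore

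$$E\{G(|s|^2)\}-G(0)=E\{g(|s^\circ|^2)\}<E\{g(|n|^2)\}=E\{G(|n|^2)\}-G(0).\tag{26}$$

The two factors in (4) have opposite signs. ∎

**Proof of Theorem 2:** Put $K=(20L/\beta)^2$, so that $C_L\ge200K/\beta$. Call an index $j$ *active* if $p_j\ge K/\kappa$. By (10), active indices have $\lambda_j\ge0.949$. The inactive indices have total share at most $mK/\kappa\le\beta/200$. Hence $\Gamma=\sum_jp_j\lambda_j^2$ lies in $[0.89,1]$. The update is therefore always defined, and

$$p_j^+=p_j\lambda_j^2/\Gamma\le\tfrac98p_j\qquad\text{for all }j.\tag{27}$$

*(a)* Label the sources so that $p_1\ge p_2\ge\cdots$. If $p_1\ge1/2$ and $j$ is active, then (11) gives

$$\lambda_j-\lambda_1\ge\beta(p_1-p_j).\tag{28}$$

*Case 1: $p_1>0.9$ and $p_2/p_1\ge2K/\kappa$.* Index 2 is active. By (28), $p_2/p_1$ grows by a factor of at least $1+\beta$. By (27), all shares other than the first stay below $9/80$. Since $p_2/p_1<1/9$ while $p_1>0.9$, after finitely many such steps we have $\max_ip_i\le0.9$.

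*Case 2: $0.55\le p_1\le0.9$.* By (28), every active $j\ne1$ has $\lambda_j^2-\lambda_1^2\ge\beta/6$. Thus

$$\Gamma-\lambda_1^2\ge\Big(0.1-\frac\beta{200}\Big)\frac\beta6-\frac\beta{200}\ge\frac\beta{100}.$$

It follows that $p_1^+\le(1-\beta/100)p_1$. By (27), the other shares stay below $0.51$.

*Case 3: $p_1<0.55$.* By (27), all shares stay below $0.62$.

Every start allowed in (a) is in one of these cases. Together they show that the set $\max_ip_i\le2/3$ is reached and never left. The probability bound follows from (8).

*(b)* Order the shares as above, and suppose $r=p_m/p_1\ge Km^3/\kappa$. Since $p_1\ge1/m$, we have $p_m\ge Km^2/\kappa$, so all indices are active. For $p_i\ge p_j$, the upper bound in (11) gives

$$2\log(\lambda_j/\lambda_i)\le p_i-p_j\le\log(p_i/p_j).$$

The step therefore preserves the order of the shares. Also $p_1\sqrt{\kappa p_m}\ge\sqrt K$, so (11) gives $\lambda_m-\lambda_1\ge\beta(1-r)/m$. Hence

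$$r\big(1+\beta(1-r)/m\big)\le r^+\le1.$$

The hypothesis on $r$ persists, and $1-r^+\le(1-\beta r/m)(1-r)$. This proves geometric convergence. For a random start, $\Pr(p_i<zp_j)=z/(1+z)$ when $i\ne j$. A union bound over pairs gives the stated probability.

*(c)* Follow the segment $p_2=\cdots=p_m=(1-t)/m$, $p_1=p_2+t$, for $0\le t\le1$. By Lemma 1, the $t$-derivative of $E\{G(|y|^2)\}$ is $(1-1/m)(\mu_2-\mu_1)$. By Lemma 2,

$$\mu_2-\mu_1\ge\frac25\Big(\frac{2\beta t}e-10L\sqrt{\frac m{\kappa(1-t)}}\Big).$$

The integral of the right side over $[0,1]$ is $\frac25\beta\big(e^{-1}-\sqrt{Km/\kappa}\big)>0$. So $E\{G(|y|^2)\}$ is smaller at the equal-power mixture than at a source. By (26), the value at a source is already below $E\{G(|n|^2)\}$. ∎

**Proof of Theorem 3:** At step $t$, put $L=3\max(1,\theta_t)$ and $\varepsilon_t=10L\sqrt{m/\kappa}$. The hypothesis says that $\sum_t\varepsilon_t\le1/100$. Let $p_1$ be the largest share and $\bar\lambda=\sum_jp_j\lambda_j$. Since $\sum_j\sqrt{p_j}\le\sqrt m$ and $p_1\ge1/m$, (10) shows that $\bar\lambda$ and $\lambda_1$ are at least $0.945$. Thus $\sum_jp_j\lambda_j^2\ge\bar\lambda^2\ge0.89$, and (27) holds. In particular, $p_j^+\le9/16$ for $j\ne1$.

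By (11), $\lambda_j\ge\lambda_1-10L/\sqrt{\kappa p_j}$ whenever $p_j>0$, so $\lambda_1\le\bar\lambda+\varepsilon_t$. Therefore $p_1^+\le p_1(1+\varepsilon_t/\bar\lambda)^2\le p_1e^{3\varepsilon_t}$. By induction, the largest share is at most $\frac23e^{0.03}<0.7$. ∎

**Proof of Corollary 1:** Let $\widehat E$ denote the sample average. With sample whitening, $\widehat E\{|y|^2\}=1$ and the step is

$$\widetilde{\mathbf c}=\widehat E\{\mathbf s^*\mathbf s^T\}^{-1}\widehat E\{y\,g(|y|^2)\mathbf s^*\}-\widehat E\{\Lambda(y)\}\mathbf c.$$

We use the following uniform law of large numbers [16, Lemma 2.4]. Suppose the summands have an integrable envelope and are almost surely continuous at each given point of a compact parameter set. Then their averages converge uniformly in probability to their expectation, which is continuous.

This applies on the set $1/2\le\|\mathbf c\|\le2$, $\theta\in[\theta_{\min},\theta_{\max}]$. The envelope is a multiple of $1+\|\mathbf s\|^2$, and $\Pr(|y|=\theta)=0$. Moreover, $\|\mathbf c\|\to1$ uniformly over normalized outputs, and the exact update does not vanish on the unit sphere. Hence the difference between the sample and exact values of $\mathbf p^+$ tends to zero in probability, uniformly in the current output and in $\theta$.

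The conclusions of the three cases in the proof of Theorem 2(a) survive a sufficiently small uniform error. The factors $1+\beta$ and $1-\beta/100$ become $1+\beta/2$ and $1-\beta/200$, and the bounds $9/80$, $0.51$ and $0.62$ increase by at most $0.01$. In Case 1 we use that $p_2\ge K/\kappa$. The argument then applies unchanged. ∎

**Proof of Theorem 4:** Define

$$\omega(\zeta)=L\int_0^\infty\min(1,\,4D\rho\zeta,\,2\pi D\rho^2)\,\frac{d\rho}{\rho^2}.$$

This function is non-decreasing, and $\omega(\zeta)\to0$ as $\zeta\to0$ by dominated convergence. Choose $c\le1/2$ with $\omega(\sqrt c)\le\delta/6$.

Let $S$ have density at most $D$, let $(Z,Z')$ be independent of $S$, and let $1/2\le p\le1$. We claim that

$$\big|E\{\Lambda(\sqrt pS+Z)\}-E\{\Lambda(\sqrt pS+Z')\}\big|\le\omega(E\{|Z-Z'|\}),\tag{29}$$

$$\big|E\{\Lambda(\sqrt pS)\}-E\{\Lambda(S)\}\big|\le\omega(\sqrt{1-p}).\tag{30}$$

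First replace $\Lambda$ by the indicator of the disc of radius $\rho$. The density of $\sqrt pS$ is at most $2D$, and shifting the disc by a distance $\zeta$ uncovers an area of at most $\min(2\rho\zeta,\pi\rho^2)$. The difference in (29) is then at most the minimum in the definition of $\omega$, with $\zeta=E\{|Z-Z'|\}$. The difference in (30) is at most $\min(1,2\pi D(1-p)\rho^2)$, which is at most that same minimum with $\zeta=\sqrt{1-p}$. The minimum is non-decreasing in $\rho$, and by (5) the tails of $\nu$ are at most those of $L\rho^{-2}d\rho$. Integrating against $\nu$ proves both claims.

Take $i=1$, and suppose $p_j\le cp_1/\kappa$ for $j\ne1$. Then $1-p_1\le c$, since $\kappa\ge m$. Because $E\{|s_j^\circ|^2\}=E\{|s_j|^4\}/2$, we have

$$E\{|y-y^{[j]}|^2\}\le p_j(1+\kappa/2)\le c\qquad(j\ne1).$$

Thus (29) with $S=s_1$ gives $|\mu_j|\le\delta/6$. Next apply (29) with $Z'=0$, and then (30), to both $S=s_1$ and $S=s_1^\circ$; the latter has density at most $1/\pi$. This gives $|\mu_1-\mu(s_1)|\le4\omega(\sqrt c)$, so $|\mu_1|\ge\delta/3$. By (7), each step divides every ratio $p_j/p_1$ by at least four. The hypothesis persists, and $p_1\to1$. ∎

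**Proof of Theorem 5:** The source (9) satisfies (4) by Theorem 1. By Lemma 2 at $p_1=1$, its margin is at least $0.949\cdot2/(5e)>1/8$. Hence $m$ copies of it belong to $\mathcal S(m,\kappa)$. Theorem 2(a) and $m!\le m^{m-1}$ give the upper bound.

For the lower bound, take $c=c(L,1,1/8)$ from Theorem 4. If the second largest share is below $c/(2\kappa)$, then the largest is at least $1/2$, and Theorem 4 applies. By (8), this event has probability $m!\,(c/(2\kappa))^{m-1}$. Since $m!\ge(m/e)^{m-1}$, the bound holds with $c_L=c/(2e)$. ∎
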